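# KKT Branching and Spatial Branching Are Exponentially Incomparable for Box-Constrained Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonconvex quadratic program can be solved by branching on its KKT complementarities or by subdividing its feasible set. We compare the smallest proofs of optimality that the two methods produce on the $n$-dimensional box. For explicit instances, a KKT tree with $O(n)$ nodes suffices, while every subdivision into convex pieces with SDP-RLT bounds needs $2^{\Omega(n)}$ pieces, even at a small fixed relative tolerance. For polyhedral pieces and zero tolerance, the lower bound holds for Schmüdgen certificates of unrestricted degree. Conversely, there are instances that one hyperplane split solves exactly, while every KKT tree using the SDP-RLT bound of each node polytope has $2^{\Omega(n)}$ nodes. Exponential separations in both directions also hold at every fixed level of the sum-of-squares hierarchy, with instances that depend on the level.

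**Keywords:** Nonconvex quadratic programming, branch-and-bound, KKT conditions, spatial branching, semidefinite programming, copositive matrices.

## 1 Introduction

This paper concerns the global solution of
$$z^*:=\max\Big\{f(x):=\tfrac12x^TQx+c^Tx \;:\; 0\le x\le e\Big\},\tag{BoxQP}$$
where $Q$ is a symmetric $n\times n$ matrix and $e$ is the all-ones vector.

Two kinds of branching are used for this problem. *Spatial branching* subdivides the feasible set and bounds $f$ on each piece (Sherali and Tuncbilek, 1995; Bundfuss and Dür, 2008). A recent version, with sum-of-squares bounds on the pieces, is due to Ahmadi et al. (2026). *KKT branching* instead enforces the first-order complementarity conditions one at a time (Hansen et al., 1993; Vandenbussche and Nemhauser, 2005). Burer and Vandenbussche (2005) combined KKT branching with semidefinite relaxations and observed very small trees. They remark that their basic relaxation could be used without multipliers, but that one would then need the techniques of general global optimization.

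It has since emerged that the KKT conditions do not improve the root bound. Burer and Chen (2011) proved this for Shor-type relaxations of (BoxQP). Yıldırım (2025) proved it for the SDP-RLT relaxation of general quadratic programs, whenever its optimum is attained. One might therefore suspect that the multipliers only make the tree finite, and that a well-chosen subdivision would always do about as well. So we ask: *can either kind of branching simulate the other with polynomial overhead?*

We are not aware of earlier work on this question. The closest results are lower bounds for LP-based branching on general disjunctions in integer programming (Dadush and Tiwari, 2020; Dey et al., 2023; Gläser and Pfetsch, 2023), and the comparison of branching with cutting planes by Basu et al. (2023). The latter also uses many copies of a small instance to force a large tree. In our setting each piece carries a semidefinite bound built from all of its own valid inequalities, which calls for different arguments.

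The answer is no in both directions. Section 2 defines the two methods and shows that each can always prove optimality with $O(3^n)$ pieces. Section 3 gives instances with KKT trees of linear size. Section 4 proves that spatial branching needs exponentially many pieces on such instances in three settings:

- arbitrary convex pieces, SDP-RLT bounds, and tolerance $\varepsilon n$ for a small constant $\varepsilon$;
- the same pieces and kind of tolerance, with sum-of-squares bounds and local cuts of any fixed level, for instances depending on the level;
- polyhedral pieces, Schmüdgen certificates of unrestricted degree, and zero tolerance.

In the last setting we obtain the explicit bound $2^{n/8}$ for data with $O(n\log n)$ bits per entry. Section 5 proves the converse separation, for bounds computed from the node polytopes. Throughout, we compare smallest proofs rather than particular branching rules.

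### 1.1 Terminology and Notation

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $g(x):=Qx+c$ for the gradient of $f$. The upper tail of the standard normal distribution is $\Psi$.

For a convex set $K$, we consider three convex cones of polynomials that are nonnegative on $K$.

- The *SDP-RLT cone* is generated by squares of affine functions and by products $\ell\ell'$ of affine functions nonnegative on $K$. For a polytope, it is the dual description of the usual SDP-RLT relaxation.
- The *level-$r$ cone*, for $r\ge2$, is generated by the polynomials $p^2\,h(\ell_1,\dots,\ell_r)$. Here $p$ and $h$ have degree at most $r$, the $\ell_i$ are affine, and $h(\ell_1,\dots,\ell_r)\ge0$ on $K$. This cone contains the degree-$r$ sum-of-squares certificates built from linear inequalities (Lasserre, 2001), as well as every valid quadratic cut in at most $r$ variables.
- The *Schmüdgen cone* is generated by the polynomials $p^2\ell_1\cdots\ell_s$, where the $\ell_i$ are affine and nonnegative on $K$. There is no limit on $s$ or on the degree of $p$ (Schmüdgen, 1991).

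When the type is understood, the cone is written $\mathcal C(K)$. A *certificate of $f\le\tau$ on $K$* is a representation showing that $\tau-f\in\mathcal C(K)$. Replacing $K$ by its closure does not change $\mathcal C(K)$. For each type and each affine map $\phi$,
$$\phi(K')\subseteq K,\quad p\in\mathcal C(K)\quad\Longrightarrow\quad p\circ\phi\in\mathcal C(K').\tag{1}$$

## 2 Two Ways of Branching

A *KKT tree* is a tree of the kind used in Section 6 of Burer and Vandenbussche (2005). Its root is the box, and each internal node is split by one of the disjunctions
$$\big(x_j=0,\ g_j(x)\le0\big)\quad\text{or}\quad g_j(x)\ge0,\tag{2}$$
$$\big(x_j=1,\ g_j(x)\ge0\big)\quad\text{or}\quad g_j(x)\le0.\tag{3}$$
No disjunction is repeated along a path, and index $j$ is not used again once $x_j$ is fixed. Each node is a polytope, and the leaves contain all KKT points. Burer and Vandenbussche have an additional rule for $Q_{jj}\ge0$, but our instances have negative diagonals.

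The tree *certifies* $f\le\tau$ if every nonempty leaf has a certificate of $f\le\tau$. A complete tree has $3^n$ leaves, and the semidefinite relaxation is exact at each of them (Burer and Vandenbussche, 2005, Proposition 6.1).

A *cover* is a finite family of convex sets, called *pieces*, whose union contains the box. It certifies $f\le\tau$ if every piece has a certificate of $f\le\tau$. The leaves of a spatial tree form a cover, whether the tree splits along coordinates, simplices or arbitrary hyperplanes. Pieces may overlap and may have any number of facets.

We first show that covers obey nearly the same worst-case bound as KKT trees. Thus the separations below have the largest possible order, up to the constant in the exponent. Finite certificates indexed by faces are also used for copositivity by Dickinson (2019).

**Proposition 2.1.** *Every instance of (BoxQP) has a cover by at most $3^n+2^n$ polytopes that certifies $f\le z^*$ with SDP-RLT certificates.*

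*Proof.* Let $C:=\{(x_0,x):0\le x\le x_0e\}$. The homogenization $q(\xi)=\xi^TM\xi$ of $z^*-f$ is nonnegative on $C$.

Consider a face $F$ of $C$ such that $q$ is positive definite on $L:=\operatorname{span}F$. Let $\Pi_F$ be the $q$-orthogonal projection onto $L$, and put $w_F(\xi):=M(\xi-\Pi_F\xi)\in L^\perp$. Then
$$q(\xi)=q(\Pi_F\xi)+\xi^Tw_F(\xi),\tag{4}$$
and the first term is a sum of squares. Let $K_F$ be the set of $x$ in the box for which $w_F(1,x)$ lies in the dual cone $C^*$.

These sets cover the box. Given $\xi=(1,x)$, the minimum of $q(\xi+d)$ over $d\in C$ is attained (Frank and Wolfe, 1956). Choose a minimizer $d$ in a face $F$ of least dimension, so that $d$ is in the relative interior of $F$. The optimality conditions say that $M(\xi+d)\in C^*\cap L^\perp$ and that $q\ge0$ on $L$. If $q(v)=0$ for some nonzero $v\in L$, then moving $d$ along $v$ or $-v$ reaches a smaller face without changing the value. Hence $q$ is positive definite on $L$. It follows that $d=-\Pi_F\xi$ and $x\in K_F$.

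It remains to certify the second term of (4). For each of the $3^n$ faces $F\ne\{0\}$, the inner normals $s_i$ of the facets containing $F$ form a basis of $L^\perp$ and generate $C^*\cap L^\perp$. So
$$\xi^Tw_F(\xi)=\sum_i\lambda_i(\xi)\,s_i^T\xi,$$
where the $\lambda_i$ are linear and nonnegative on $K_F$.

For $F=\{0\}$, write $w=w_F(1,x)$ and split $K_F$ into $2^n$ parts by the signs of $w_1,\dots,w_n$. On the part where $w_i\le0$ for $i\in N$ and $w_i\ge0$ otherwise, use
$$\xi^Tw=\Big(w_0+\sum_{i\in N}w_i\Big)+\sum_{i\in N}(-w_i)(1-x_i)+\sum_{i\notin N}w_ix_i .$$
The first term is nonnegative because $w\in C^*$. □

## 3 Instances with Small KKT Trees

Our instances consist of $k$ copies of a strictly copositive block, possibly with weak coupling between the copies.

**Proposition 3.1.** *Let $A$ be a symmetric $m\times m$ matrix with $x^TAx\ge\alpha\|x\|_1^2$ for all $x\ge0$, where $\alpha>0$. Let $n=mk$, $c=0$ and*
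$$Q=-I_k\otimes A+E,\tag{5}$$
*where $E$ is symmetric with absolute row sums less than $\alpha$. Then $z^*=0$, and some KKT tree with at most $2\cdot3^{m-1}n+1$ nodes certifies $f\le0$ with SDP-RLT certificates.*

*Proof.* Suppose that $x$ is in the box and satisfies the KKT conditions at all indices of one block $B$. Then $x_jg_j(x)\ge0$ for $j\in B$. If $\theta<\alpha$ is the largest absolute row sum of $E$, we get
$$0\le x_B^Tg_B(x)\le-\alpha\|x_B\|_1^2+\theta\|x_B\|_1 .$$
Hence $\|x_B\|_1<1$, and no variable of the block equals 1.

Apply (3) for $j=1,\dots,n$ in turn, always continuing in the child $g_j\le0$. Below each child $x_j=1$, branch completely on the other indices of the block containing $j$. This subtree has at most $2\cdot3^{m-1}-1$ nodes, and all of its leaves are empty.

The only other leaf satisfies $g(x)\le0$, where $-f=\frac12\sum_jx_j(-g_j)$ is a certificate. Finally, $f(0)=0$. □

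The products $x_j(-g_j)$ occur in the relaxation of Burer and Vandenbussche, so their bounds fathom this tree.

We will obtain suitable blocks from polytopes. For $G\in\mathbb R^{m\times d}$ with $G^Te=0$, let
$$P_G:=\{u\in\mathbb R^d:e+Gu\ge0\}.$$

**Lemma 3.2.** *Suppose that $\|u\|\le\rho$ on $P_G$, and let $R>\rho$. Write each $x\in\mathbb R^m$ as $te+Gu+w$, with $w$ orthogonal to $e$ and to the columns of $G$. Define $A$ by*
$$x^TAx:=R^2t^2-\|u\|^2+\Big(\rho^2+\frac{2\rho^4}{R^2-\rho^2}\Big)\|w\|^2 .$$
*Then $x^TAx\ge\frac{R^2-\rho^2}{2m^2}\|x\|_1^2$ for all $x\ge0$.*

*Proof.* The decomposition is unique because $P_G$ is bounded. For nonzero $x\ge0$, we have $t=\|x\|_1/m>0$ and $(t+\|w\|)e+Gu\ge x\ge0$. Therefore $\|u\|\le\rho(t+\|w\|)$. Square this inequality and use
$$2\rho^2t\|w\|\le\frac{R^2-\rho^2}{2}\,t^2+\frac{2\rho^4}{R^2-\rho^2}\,\|w\|^2 .\qquad\square$$

All of our blocks satisfy, for some $\kappa>0$, an identity
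$$(e+Gu)^TA(e+Gu)=\kappa\,(R^2-\|u\|^2).\tag{6}$$
Applying $u\mapsto(e+Gu)/m$ in each block gives an affine map $\phi$ from $P_G^k$ into the box. When $E=0$,
$$f(\phi(u))=\frac{\kappa}{2m^2}\big(\|u\|^2-R^2k\big),\qquad u\in\mathbb R^{dk}.\tag{7}$$
By (1), a cover of the box must therefore also bound $\|u\|^2$ on $P_G^k$.

## 4 Lower Bounds for Spatial Branching

### 4.1 Certificates of fixed degree

We show that a small cover has a piece containing a high-dimensional ball, and that such a ball forces a weak bound. The first step is an elementary fact about convex sets of large Gaussian measure, in the spirit of asymptotic convex geometry.

**Lemma 4.1.** *Let $K\subseteq\mathbb R^D$ be closed and convex, with standard Gaussian measure at least $\exp(-a)$, and let $\rho>0$. Then there are a point $z$ and a subspace $L$ of codimension at most $a/\Psi(\rho)$ such that $z+v\in K$ for all $v\in L$ with $\|v\|\le\rho$.*

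*Proof.* Let $\mu(z,L)$ be the probability that $z+\zeta\in K$, where $\zeta$ is standard Gaussian on $L$. Among the pairs satisfying
$$\mu(z,L)\ge\exp(-a)\,(1-\Psi(\rho))^{-\operatorname{codim}L},$$
choose one of largest codimension. The pair $(0,\mathbb R^D)$ qualifies. Since $\mu\le1$, the codimension is at most $a/\Psi(\rho)$.

Suppose that $z+v\notin K$ for some $v\in L$ with $\|v\|\le\rho$. The set $K\cap(z+L)$ is nonempty, so separation gives a unit vector $w\in L$ with $w^T(y-z)\le\rho$ for all its points $y$. By Fubini's theorem, some $s\le\rho$ satisfies
$$\mu(z+sw,\,L\cap w^\perp)\ge\frac{\mu(z,L)}{1-\Psi(\rho)} .$$
This contradicts the choice of $L$. □

Set $\sigma:=1$ for SDP-RLT certificates and $\sigma:=1/(3r)$ for level-$r$ certificates.

**Lemma 4.2.** *Let $\mathbb B$ be the unit ball in any dimension, and let $\zeta$ be a standard Gaussian vector. For SDP-RLT and level-$r$ certificates, $\mathbb E\,p(\sigma\zeta)\ge0$ for all $p\in\mathcal C(\mathbb B)$.*

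*Proof.* Squares have nonnegative expectation. An affine function $\ell(v)=\ell_0+a^Tv$ is nonnegative on $\mathbb B$ exactly when $\ell_0\ge\|a\|$. For two such functions, $\mathbb E\,\ell(\zeta)\ell'(\zeta)=\ell_0\ell_0'+a^Ta'\ge0$. This settles the SDP-RLT case.

Now take a level-$r$ generator $p^2h$. After a rotation, $h$ depends on at most $r$ coordinates. Integrating out the others leaves a polynomial of degree at most $3r$ in those coordinates, which is nonnegative on their unit ball.

Its expectation is given exactly by the product Gauss–Hermite rule with $2r$ nodes per axis. This rule has positive weights, and its one-dimensional nodes have absolute value at most $2\sqrt{2r}$. After scaling by $\sigma$, every node has norm at most $2\sqrt2\,r\sigma<1$. So the expectation is nonnegative. □

**Proposition 4.3.** *Consider SDP-RLT or level-$r$ certificates. Suppose that the rows of $G$ have norm at most 1 and that $A$ satisfies (6) with $R^2<\sigma^2d$. Then there are $\varepsilon,\delta>0$, independent of $k$, such that for $Q=-I_k\otimes A$ and $c=0$, every cover certifying $f\le\varepsilon n$ has more than $\exp(\delta n)$ pieces.*

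*Proof.* Choose $\eta\in(0,1)$ with $\Delta:=(1-\eta)^3\sigma^2d-R^2>0$. Since $\Psi(t)/\Psi((1-\eta)t)\to0$ as $t\to\infty$, we may fix $t>0$ with
$$m\Psi(t)\le\tfrac12,\qquad 3m\Psi(t)\le\eta d\,\Psi((1-\eta)t).$$
Put $\delta:=\Psi(t)$. By a union bound in each block, the Gaussian measure of $tP_G^k$ is at least $(1-m\delta)^k\ge\exp(-2\delta n)$.

Suppose that a cover with at most $\exp(\delta n)$ pieces certifies $f\le\tau$. We may take the pieces closed. Their preimages under $\phi$ cover $P_G^k$, so one preimage $K$ is such that $tK$ has Gaussian measure at least $\exp(-3\delta n)$.

Apply Lemma 4.1 to $tK$ with $\rho=(1-\eta)t$. We find that $K$ contains a ball of radius $1-\eta$, centered at a point $z$, in an affine space $z+L$ of dimension at least $(1-\eta)dk$.

Let $u:=z+(1-\eta)\sigma\zeta$, with $\zeta$ standard Gaussian on $L$. By (1), Lemma 4.2 and (7),
$$\tau\ge\mathbb E\,f(\phi(u))\ge\frac{\kappa}{2m^2}\big((1-\eta)^2\sigma^2\dim L-R^2k\big)\ge\frac{\kappa\Delta}{2m^3}\,n .$$
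Any positive $\varepsilon<\kappa\Delta/(2m^3)$ will do. □

Our main example is built from the Horn matrix $H$, the $5\times5$ circulant with first row $(1,-1,1,1,-1)$. It satisfies $x^THx\ge0$ for all $x\ge0$ (Hall and Newman, 1963).

**Theorem 4.4.** *There are absolute constants $\varepsilon,\delta>0$ with the following property. Let $n=5k$, $c=0$ and*
$$Q=-I_k\otimes(10H+I)+E,$$
*where $E$ is any symmetric matrix with absolute row sums at most $1/10$. Then, with SDP-RLT certificates:*

*(a) some KKT tree with at most $162n+1$ nodes certifies $f\le z^*=0$;*

*(b) every cover certifying $f\le\varepsilon n$ has more than $\exp(\delta n)$ pieces.*

*Proof.* For $x\ge0$ we have $x^T(10H+I)x\ge\|x\|^2\ge\|x\|_1^2/5$. So (a) follows from Proposition 3.1.

For (b), note that $E+\frac1{10}I$ is positive semidefinite. A certificate for $f$ therefore gives one for the instance with $E=0$ and block $A=10H+1.1I$.

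Let $G$ have rows $(\cos\frac{2\pi i}5,\sin\frac{2\pi i}5)$ for $i=1,\dots,5$. Then $G^Te=0$, $G^TG=\frac52I$, $He=e$ and $HG=(1-\sqrt5)G$. Hence
$$(e+Gu)^TA(e+Gu)=55.5-\tfrac52\,(10\sqrt5-11.1)\,\|u\|^2 .$$
This is (6) with $R^2=22.2/(10\sqrt5-11.1)<1.98$. Since $d=2$, Proposition 4.3 applies. □

The values of $f$ on the box lie in an interval of length $\Theta(n)$, so $\varepsilon n$ is a fixed relative tolerance. Because $E$ may be dense, the instances need not split into independent problems.

Stronger bounds of any fixed level do not remove the separation.

**Theorem 4.5.** *For every $r\ge2$ there are a rational matrix $A$ and constants $\varepsilon,\delta>0$ with the following property. For $Q=-I_k\otimes A$ and $c=0$, some KKT tree with $O(n)$ nodes certifies $f\le z^*=0$ with SDP-RLT certificates. Every cover certifying $f\le\varepsilon n$ with level-$r$ certificates has more than $\exp(\delta n)$ pieces.*

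*Proof.* Let $d:=37r^2$. As the rows of $G$, take a finite set of rational points in the unit ball of $\mathbb R^d$ that is closed under negation. Choose it dense enough that every unit vector has inner product at most $-2/3$ with some row. Then $\|u\|\le3/2$ on $P_G$.

Define $A$ by Lemma 3.2 with $\rho=3/2$ and $R=2$. Since $R^2=4<37/9=\sigma^2d$, Propositions 3.1 and 4.3 both apply. □

### 4.2 Certificates of unrestricted degree

Any strict upper bound on $f$ has a Schmüdgen certificate on the whole box (Schmüdgen, 1991). With unrestricted degree, the question is therefore meaningful only at zero tolerance. There, a standard comparison of lowest-order terms shows that high degree does not help.

**Lemma 4.6.** *Let $c=0$. If a cover by $N$ polyhedra certifies $f\le0$ with Schmüdgen certificates, then some cover with at most $N$ pieces certifies $f\le0$ with SDP-RLT certificates.*

*Proof.* Assume $f\ne0$. The pieces with nonempty interior still cover the box, because their union is closed and contains a dense subset of the box. Those that contain the origin cover a neighborhood of the origin in the box. Hence the cones that they generate cover the orthant.

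Let $K$ be such a piece and $T$ its cone. Write $-f$ as a sum of nonzero terms $p^2\ell_1\cdots\ell_s$. The lowest-degree homogeneous part of $\ell_i$ is either the positive constant $\ell_i(0)$ or, if $\ell_i(0)=0$, the linear form $\ell_i$ itself. In both cases it is nonnegative on $T$. So the lowest-degree part of each term is a nonzero form that is nonnegative on $T$.

Since $T$ has interior, such forms cannot sum to zero. The least degree that occurs must therefore be 2, and $-f$ is the sum of the lowest-degree parts of degree 2. Each of these is a positive multiple of the square of a linear form, or of a product of two linear forms nonnegative on $T$. This is an SDP-RLT certificate on $T$. □

**Corollary 4.7.** *For the instances of Theorem 4.4, every polyhedral cover certifying $f\le0$ with Schmüdgen certificates, of whatever degree, has more than $\exp(\delta n)$ pieces.*

### 4.3 An explicit exponent

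The constant $\delta$ above is very small. At zero tolerance, a counting argument gives an explicit exponent if the block may depend on $n$.

**Lemma 4.8.** *Let $S\subseteq\{-2,\dots,2\}^D$ consist of more than $2^D$ points, all of squared norm $\nu$. If $\|u\|^2\le\tau$ has an SDP-RLT certificate on $\operatorname{conv}S$, then $\tau\ge\nu+\theta$, where $\theta:=(80D)^{-D}$.*

*Proof.* Choose a face $F$ of $\operatorname{conv}S$ of least dimension with $|S\cap F|>2^{\dim F}$. Then $\dim F\ge1$, and each facet of $F$ contains at most $2^{\dim F-1}$ points of $S$. So for any two facets, equal or not, some point of $S\cap F$ lies on neither.

Let $\ell,\ell'$ be the inequalities of these facets, as affine functions on $\operatorname{aff}F$ with unit gradients. Their values at that point are distances from an integer point to affine hulls of integer points. Each squared distance is a ratio of two positive integer Gram determinants. By Hadamard's inequality, the denominator is at most $(16D)^D$. Thus, for $s$ uniform on $S\cap F$,
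$$\mathbb E\,\ell(s)\ell'(s)\ge5^{-D}(16D)^{-D}=\theta .$$

Let $w$ be a unit vector parallel to $F$, and put $u:=s\pm\sqrt\theta\,w$ with an independent uniform sign. Then $\mathbb E\,\ell(u)\ell'(u)\ge\theta-\theta=0$. On $\operatorname{aff}F$, every affine function that is nonnegative on $F$ is a nonnegative combination of facet inequalities. So every element of the SDP-RLT cone of $\operatorname{conv}S$ has nonnegative expectation. Hence $\tau\ge\mathbb E\|u\|^2=\nu+\theta$. □

**Theorem 4.9.** *For each $n=8k$ there is an instance with $z^*=0$, whose entries are rationals of $O(n\log n)$ bits, with the following property. Some KKT tree with $O(n)$ nodes certifies $f\le0$ with SDP-RLT certificates. Every polyhedral cover certifying $f\le0$ with Schmüdgen certificates has at least $2^{n/8}$ pieces.*

*Proof.* Let $P_G$ be the octagon given by $|u_1|\le2$, $|u_2|\le2$ and $|u_1\pm u_2|\le3$. Its vertices $(\pm1,\pm2)$ and $(\pm2,\pm1)$ have squared norm 5. Take $\theta$ from Lemma 4.8 with $D=2k$. Define $A$ by Lemma 3.2 with $\rho^2=5$ and $R^2=5+\theta/(2k)$, and let $Q=-I_k\otimes A$ and $c=0$. Proposition 3.1 gives the KKT tree.

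By Lemma 4.6, (1) and (7), a cover with $N$ pieces yields at most $N$ convex sets covering $P_G^k$, each with an SDP-RLT certificate of $\|u\|^2\le5k+\theta/2$. By Lemma 4.8, each contains at most $4^k$ of the $8^k$ vertices of $P_G^k$. So $N\ge2^k$. □

## 5 Instances That Favor Spatial Branching

For the converse, we replace each variable of a small instance by an average of many variables. Hyperplanes can act on the averages directly. We add a concave term so that the KKT conditions at a few indices say almost nothing about the averages.

Let $f_0$ be a quadratic function on $[0,1]^m$ with maximum $z_0$. Divide $n=mb$ variables into $m$ groups of size $b$. Let $Ux\in\mathbb R^m$ be the vector of group averages, and let $\Pi$ be the orthogonal projection onto $\ker U$. For a symmetric matrix $W$ with entries $\pm1$ and $\|W\|\le3\sqrt n$, define
$$f(x):=b\,f_0(Ux)-\tfrac12\,x^T\Pi\big(3I-W/\sqrt n\big)\Pi x .\tag{8}$$
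An additive constant in $f$ is immaterial. We take $n$ to be a perfect square, so that rational $f_0$ gives rational data.

The subtracted term is a sum of squares, and it vanishes on vectors that are constant on each group. Hence $z^*=bz_0$, and
$$\text{every cover certifying } f_0\le z_0 \text{ pulls back under } U \text{ to one certifying } f\le z^*.\tag{9}$$

For large $n$ and each index set $J$ with $|J|\le n/4$, fix $\lceil n/4\rceil$ disjoint pairs $\{i,i'\}$ outside $J$, each lying within one group. Let $T_J$ be the matrix with columns $e_i-e_{i'}$. We choose $W$ by the usual net argument for random embeddings of $\ell_2$ in $\ell_1$.

**Lemma 5.1.** *There is $\delta_0>0$ such that, for large $n$, some $W$ as above satisfies*
$$\|T_J^TWv\|_1\ge\frac n{200}\|v\|$$
*whenever $|J|\le\delta_0n$ and $v$ is supported on $J$.*

*Proof.* Choose the entries on and above the diagonal independently and uniformly. Then $\|W\|\le3\sqrt n$ with probability tending to 1 (Füredi and Komlós, 1981). On this event, $\|T_J^TWv\|_1\le3n\|v\|$ for all $v$.

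Fix $J$ and a unit vector $v$ supported on $J$. The entries of $T_J^TWv$ are independent, with second moment 2 and fourth moment at most 12. By the Paley–Zygmund inequality, each has absolute value at least 1 with probability at least $1/12$. Chernoff's bound gives $\|T_J^TWv\|_1\ge n/96$, except with probability at most $\exp(-n/384)$.

The unit sphere of $\mathbb R^J$ has a $\frac1{600}$-net with at most $1201^{|J|}$ points. For small $\delta_0$, a union bound covers all $J$ and all net points. Passing from the net to the sphere loses at most $n/200$, and $\frac1{96}-\frac1{200}>\frac1{200}$. □

**Proposition 5.2.** *Consider SDP-RLT or level-$r$ certificates. Suppose there are $\eta>0$ and a Gaussian vector $\omega$ in $\mathbb R^m$, possibly degenerate, such that*
$$\mathbb E\,f_0(\omega)>z_0\qquad\text{and}\qquad\mathbb E\,p(\omega)\ge0\ \text{ for all } p\in\mathcal C([\eta,1-\eta]^m).$$
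*Then there are $\varepsilon,\delta>0$ such that, for large $n$ and $W$ as in Lemma 5.1, every KKT tree certifying $f\le z^*+\varepsilon n$ for (8) has at least $2^{\delta n}$ leaves.*

*Proof.* Implied constants depend only on $f_0$ and $\omega$. Take $\delta\le\delta_0$ small. A node of depth at most $\delta n$ involves a set $J$ of at most $\delta n$ indices. By (2) and (3), for some $a\in\{0,1\}^J$ it contains
$$Z:=\{x\in[0,1]^n:x_J=a,\ g_J(x)=0\}.$$
We will embed $[\eta,1-\eta]^m$ affinely in $Z$.

*Step 1: adjusting the gradient on $J$.* Let $v$ be supported on $J$. Since $UT_J=0$, $\Pi T_J=T_J$ and $T_J^Tv=0$, the Hessian $Q$ of (8) satisfies
$$T_J^TQv=T_J^TW\Pi v/\sqrt n .$$
By Cauchy–Schwarz, $\|v-\Pi v\|\le\sqrt{m\delta}\,\|v\|$. For small $\delta$, Lemma 5.1 gives
$$\|T_J^TQv\|_1\ge\Big(\frac1{200}-3\sqrt{m\delta}\Big)\sqrt n\,\|v\|\ge\frac{\sqrt n}{400}\|v\| .$$
The left side is the support function of $\{(QT_J\lambda)_J:\|\lambda\|_\infty\le1\}$, so this set contains the ball of radius $\sqrt n/400$ about the origin. Consequently, for each $\beta\in\mathbb R^J$ there is $\xi$ with
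$$\xi_J=0,\qquad(Q\xi)_J=\beta,\qquad\|\xi\|_\infty\le400\|\beta\|/\sqrt n .\tag{10}$$

*Step 2: the embedding.* For $u\in[0,1]^m$, let $\bar u\in\mathbb R^n$ equal $u_p$ throughout group $p$. Let $x(u)$ be $\bar u$ with its entries on $J$ replaced by $a$. The entries of $g(\bar u)$ are partial derivatives of $f_0$ at $u$. Moreover, $\|Q\|=O(1)$ and $\|x(u)-\bar u\|\le\sqrt{\delta n}$. Hence the affine function $\beta(u):=-g_J(x(u))$ has norm $O(\sqrt{\delta n})$ on $[0,1]^m$.

Solve (10) for $\beta(u)$ at $u=0,e_1,\dots,e_m$, and extend affinely to obtain $\xi(u)$. Then $\|\xi(u)\|_\infty=O(\sqrt\delta)$ on $[0,1]^m$. For small $\delta$, the affine map $\psi(u):=x(u)+\xi(u)$ therefore sends $[\eta,1-\eta]^m$ into $Z$.

*Step 3: the bound at the node.* On $[0,1]^m$ we have $\|\psi(u)-\bar u\|=O(\sqrt{\delta n})$, $\|g(\bar u)\|=O(\sqrt n)$ and $f(\bar u)=bf_0(u)$. So the quadratic function $b^{-1}f\circ\psi-f_0$ is $O(\sqrt\delta)$ on $[0,1]^m$. As $m$ is fixed, its coefficients are also $O(\sqrt\delta)$.

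If the node has a certificate of $f\le\tau$, then (1) gives
$$\tau\ge\mathbb E\,f(\psi(\omega))\ge b\big(\mathbb E\,f_0(\omega)-O(\sqrt\delta)\big).$$
For small $\delta$ and $\varepsilon$, this exceeds $bz_0+\varepsilon n$. Thus every leaf of a certifying tree has depth greater than $\delta n$. □

**Theorem 5.3.** *Each of the following holds for a family of rational instances with $n\to\infty$ and $\|Q\|=O(1)$, and for some constants $\varepsilon,\delta>0$.*

*(a) A single hyperplane split certifies $f\le z^*$ with SDP-RLT certificates. Every KKT tree certifying $f\le z^*+\varepsilon n$ with SDP-RLT certificates has at least $2^{\delta n}$ leaves.*

*(b) Let $r\ge2$ be fixed; the family and the constants depend on $r$. A spatial tree with $O(1)$ hyperplane splits certifies $f\le z^*$ with SDP-RLT certificates. Every KKT tree certifying $f\le z^*+\varepsilon n$ with level-$r$ certificates has at least $2^{\delta n}$ leaves.*

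*Proof.* (a) Let $m=3$, $s:=2u-e$ and $f_0(u):=-(s_1s_2+s_1s_3+s_2s_3)$, so that $z_0=1$. The identities
$$1-f_0=(1-s_1)(1-s_2)+(1+s_3)(s_1+s_2),$$
$$1-f_0=(1+s_1)(1+s_2)+(1-s_3)(-s_1-s_2)$$
are certificates on the two sides of $s_1+s_2=0$. By (9), one split suffices for $f$.

Let $\Sigma$ be the positive semidefinite matrix with diagonal entries 1 and off-diagonal entries $-\frac12$. The map $v\mapsto s=0.9\,\Sigma^{1/2}v$ sends the unit ball into $[-0.9,0.9]^3$. Let $\omega$ be the point $u$ that corresponds to a standard Gaussian $v$. Then $\mathbb E\,f_0(\omega)=1.215>1$. By (1) and Lemma 4.2, Proposition 5.2 applies with $\eta=0.05$.

(b) Take $A$ and $G$ from the proof of Theorem 4.5, and let $f_0(u):=-u^TAu$, so that $z_0=0$. Proposition 2.1 gives a finite polyhedral cover certifying $f_0\le0$. Splitting along all of its defining hyperplanes gives a finite tree, which pulls back to $f$ by (9).

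Choose $\lambda\in(0,1)$ with $\lambda^2\sigma^2d>4$. The map $v\mapsto(e+\lambda Gv)/m$ sends the unit ball into $[\eta,1-\eta]^m$ for some $\eta>0$. Let $\omega$ be the image of $\sigma\zeta$, with $\zeta$ standard Gaussian. Then
$$\mathbb E\,f_0(\omega)=(\lambda^2\sigma^2d-4)/m^2>0 .$$
By (1) and Lemma 4.2, Proposition 5.2 applies again. □

## 6 Final Remarks

A KKT tree may discard a region because a few variables can be improved there, without bounding the rest of the objective. A cover must bound the whole objective on every piece. Section 4 shows that this difference can be worth an exponential factor, even though the KKT conditions leave the SDP-RLT root bound unchanged. On the other hand, a KKT tree can branch only on the hyperplanes that the data supply, and Section 5 shows that this restriction can cost an exponential factor too.

Three questions remain open.

- Theorem 5.3 treats bounds computed from the node polytope, as in the box-constrained algorithm of Burer and Vandenbussche. Does it extend to their relaxations (SDP$_1$) and (SDP$_2$), which also use complementarities that have not been branched on?
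- The instances of Section 4 are sums of small blocks, up to weak coupling, and the cuts allowed in the lower bounds are smaller than a block. Does a separation survive all valid cuts on $n^{\Omega(1)}$ variables?
- How strong are trees that mix KKT disjunctions with arbitrary hyperplane splits? Neither of our lower bounds applies to them.
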